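# The value-oracle approximation threshold of the *K*-prize-collecting multicut problem in spiders with submodular penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $K$-prize-collecting multicut problem in trees with submodular penalties, edges are removed so that the disconnected source–sink pairs have profit at least $K$. One pays for these edges, plus a nondecreasing submodular penalty for the pairs left connected. Liu and Li (2024) obtained the factor $\frac83+\frac43\kappa+\varepsilon$, where $\kappa$ is the total curvature, against a lower bound of 2. We show that, in the value oracle model, the profit constraint and the submodular penalty are strictly harder together than separately. In spiders, either feature alone allows the factor $2+\varepsilon$. With both, the threshold is exactly $1+\frac{\sqrt5}{2}\approx2.118$: every larger constant is achieved in polynomial time, and every smaller one requires exponentially many queries. In stars, which model vertex cover, we obtain the factor $\frac{27}{13}+\varepsilon$ and exclude the factor 2 in polynomial time unless $NP=RP$. When every pair consists of two adjacent vertices, the threshold for curvature at most $\kappa$ is exactly $4/(4-\kappa)$.

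**Keywords:** Multicut problem in trees; submodular penalties; $K$ prize collecting; value oracle; approximation threshold

## 1. Introduction

The multicut problem in trees asks for a cheapest set of edges whose removal disconnects every given source–sink pair. In a star, it is the vertex cover problem. Two relaxations have been studied at length. The partial version requires only a certain profit from the disconnected pairs, and the prize-collecting version charges a penalty for the pairs left connected.

Liu and Li (2024) combined them in the $K$-prize-collecting multicut problem in trees with submodular penalties ($K$-PCMTS). Up to $\varepsilon$, their factor is a product: $2+\kappa$ comes from a primal-dual algorithm for the penalty, and $\frac43$ from enforcing the profit constraint. They pointed out the gap between this factor and the lower bound of 2.

For linear penalties, the loss of $\frac43$ can be removed. This suggests that the profit constraint might also be free for submodular penalties. We prove that it is not, and we determine its exact price for two classes of instances.

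### 1.1 Related works

When all pairs must be disconnected, Garg et al. (1997) gave a 2-approximation algorithm. By the hardness of vertex cover, this is optimal under the unique games conjecture (Khot and Regev 2008). A recent preprint obtains that hardness from $P\ne NP$ (OpenAI 2026).

When there is no penalty, the factor $\frac83+\varepsilon$ is due to Levin and Segev (2006), Golovin et al. (2006) and Könemann et al. (2011). Mestre (2008) showed that black-box Lagrangian relaxation must lose $\frac43$. He avoided this loss in trees, obtaining $2+\varepsilon$ in a framework that allows arbitrary profits.

When the penalty is linear, the problem was studied by Hou et al. (2020), and in paths, spiders and rings by Liu and Li (2023). Mestre's factor carries over by a standard reduction. Attach to each source a new leaf whose edge costs the penalty of the pair. Then add a pair from this leaf to the sink, and force its disconnection by a large profit and a corresponding increase of $K$.

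When $K=0$, Liu and Li (2022) gave a combinatorial 3-approximation algorithm, and threshold rounding (Sharma et al. 2007; Li et al. 2015) gives about 2.542.

When both features are present, Liu et al. (2022) obtained the factor 3 for vertex cover with unit profits. We know of no published lower bound above 2 for the $K$-PCMTS.

### 1.2 Our results

A *spider* is a tree with at most one vertex of degree at least three. Table 1 summarizes the results. "Exactly $\rho$" means that, for every fixed $\varepsilon>0$, the factor $\rho+\varepsilon$ is achieved in deterministic polynomial time, whereas $\rho-\varepsilon$ requires exponentially many value queries, even with randomization.

**Table 1.** Approximation factors in the value oracle model

| Instances | $K=0$ | Linear penalty | Both features (this paper) |
|---|---|---|---|
| Spiders | $2$ (Corollary 6) | $2+\varepsilon$ | exactly $1+\sqrt5/2$ (Theorems 5 and 11) |
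| Stars | $2$ | $2+\varepsilon$ | at most $27/13+\varepsilon$; above 2 unless $NP=RP$ (Theorems 7 and 12) |
| Adjacent pairs, curvature at most $\kappa$ | $1$ (submodular minimization) | $1+\varepsilon$ | exactly $4/(4-\kappa)$ (Theorems 8 and 13) |

The first row improves the factor $4+\varepsilon$ for arbitrary penalties in spiders, and it extends to trees with a bounded number of branching vertices. It also shows unconditionally that the factor of Liu and Li cannot be brought down to 2. At $\kappa=1$, the last row shows that a profit constraint can cost the full factor $\frac43$, whatever method is used.

The main new ingredient is Lemma 3. Threshold rounding controls the cost only on average over the thresholds, but the profit constraint must hold at the threshold that is chosen. We give each threshold its own Lagrange multiplier and construct a rounding adapted to any profile of multipliers.

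We use random thresholds as in the works above, pipage rounding (Ageev and Sviridenko 2004), and a theorem of Mestre. The lower bounds use the hidden-set functions of Svitkina and Fleischer (2011), whose version with curvature appears in Iyer and Bilmes (2013). They also use a graph of the kind familiar from integrality gaps for vertex cover (Kleinberg and Goemans 1998).

Section 2 fixes notation, Section 3 gives the algorithms, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Preliminaries

An instance consists of an $n$-vertex tree $T=(V,E)$ with positive edge costs $c_e$, a family $\mathscr P$ of pairs with nonnegative integer profits $p_j$, an integer $K$, and a nondecreasing submodular function $\pi$ on $\mathscr P$ with $\pi(\emptyset)=0$. Pairs may be repeated. The function $\pi$ is accessed through a value oracle, which returns rationals of polynomial length.

Let $L_j$ be the set of edges on the path of pair $j$. For $M\subseteq E$, let $R_M=\{j:L_j\cap M=\emptyset\}$. We call $p(R_M)$ the *lost profit* and put $U=p(\mathscr P)-K$. The problem is to minimize
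$$\mathrm{val}(M)=c(M)+\pi(R_M)\quad\text{subject to}\quad p(R_M)\le U.$$
The optimal value is $OPT$. The function $\pi$ has *total curvature at most $\kappa\in[0,1]$* if $\pi(R\cup\{j\})-\pi(R)\ge(1-\kappa)\pi(\{j\})$ whenever $j\notin R$.

For $z\in[0,1]^{\mathscr P}$, put $S_\theta=\{j:z_j>\theta\}$. The Lovász extension $\hat\pi(z)=\int_0^1\pi(S_\theta)\,d\theta$ is convex and nondecreasing. Writing $x(I)=\sum_{e\in I}x_e$, we use the relaxation
$$
\begin{aligned}
LP=\min\ & c\cdot x+\hat\pi(z)\\
\text{s.t. }& x(L_j)+z_j\ge1\quad\forall j\in\mathscr P,\\
&\textstyle\sum_jp_jz_j\le U,\qquad x\in[0,1]^E,\ z\in[0,1]^{\mathscr P}.
\end{aligned}\tag{1}
$$
It is solvable in polynomial time by the ellipsoid method (Grötschel et al. 1988). We take an optimal solution with $z_j=(1-x(L_j))_+$, where $s_+=\max\{s,0\}$.

For $y\in[0,1]^E$ and $I\subseteq E$, let $u_I(y)=(1-y(I))_+$. Let $c_{\max}$ be the largest edge cost. Interval matrices are totally balanced, so Theorem 4.1 of Mestre (2008) and the algorithm proving it give the following.

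**Lemma 1.** *(Mestre 2008) Suppose we are given a path with edge costs, subpaths $I$ with weights $g_I\ge0$, a vector $y\in[0,1]^E$ and an integer $k\ge1$. One can find in polynomial time an edge set of cost at most $(1+3^{1-k})\,c\cdot y+kc_{\max}$ such that the subpaths it misses have total weight at most $\sum_Ig_Iu_I(y)$.*

We may also insist that every subpath with $u_I(y)=0$ is hit, by giving it a weight larger than this sum.

We use the preprocessing of Levin and Segev (2006). Fix $k'$ and try all solutions with at most $k'$ edges. If an optimal solution is larger, guess the set $H$ of its $k'$ most expensive edges. Buy $H$, delete the pairs it disconnects, and reduce $K$ accordingly. Then contract $H$ and all edges costing more than $\min_{e\in H}c_e$. Guesses that leave an infeasible instance are discarded.

The classes in Table 1 are preserved, except that some $L_j$ may become empty; such pairs have $z_j=1$. For the correct guess, the remaining instance has $LP\le OPT-c(H)$ and $c_{\max}\le OPT/k'$. Choose $k$ large, and then $k'$ large. To obtain the factor $\rho+\varepsilon$, it therefore suffices to find a feasible $M$ in the remaining instance with
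$$\mathrm{val}(M)\le(1+3^{1-k})\,\rho\cdot LP+(2k+2)c_{\max}.\tag{2}$$

## 3. Approximation Algorithms for the *K*-PCMTS

In Subsections 3.1–3.3, $T$ is a spider, viewed as a union of paths, called *legs*, that start at a common center. A *segment* is a subpath of a leg. It is *initial* if it starts at the center. A pair is *inner* if $L_j$ is a segment or is empty. Otherwise it is *crossing*, and $L_j$ is the union of initial segments $A_j,B_j$ of two different legs.

### 3.1 The instance with a fixed threshold

Let $(x,z)$ solve (1), and let $\theta\in[0,\frac12]$. A segment $I$ is *$\theta$-required* if $x(I)\ge\frac12$, or if $I$ is initial and $x(I)\ge\frac{1-\theta}2$. The path of every pair with $z_j\le\theta$ contains such a segment. Hence
$$R_M\subseteq S_\theta\quad\text{whenever $M$ hits all $\theta$-required segments.}\tag{3}$$

Let $\mathscr P_1$ be the set of inner pairs with $x(L_j)<\frac12$. Let $\mathscr P_2$ be the set of crossing pairs with $x(A_j),x(B_j)<\frac12$. These pairs satisfy $z_j=1-x(L_j)$, and the path of every other pair contains a required segment. Define
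$$Y_\theta=\{y\in[0,1]^E: y(I)\ge1\text{ for all $\theta$-required }I\},$$
$$\Phi(y)=\sum_{j\in\mathscr P_1}p_j\,u_{L_j}(y)+\sum_{j\in\mathscr P_2}p_j\,\frac{u_{A_j}(y)^2+u_{B_j}(y)^2}{2},$$
$$C(\theta)=\min\{c\cdot y:\ y\in Y_\theta,\ \Phi(y)\le U+\tfrac12\}.\tag{4}$$
The function $\Phi$ is convex and nonincreasing. The all-ones vector lies in $Y_\theta$ and has $\Phi\le U$, since only pairs with empty paths contribute. Thus (4) is a convex program satisfying Slater's condition.

**Lemma 2.** *One can find in polynomial time a feasible set $M_\theta$ with $R_{M_\theta}\subseteq S_\theta$ and $c(M_\theta)\le(1+3^{1-k})C(\theta)+(2k+2)c_{\max}$.*

*Proof.* Solve (4) approximately by the ellipsoid method, and round the coordinates up slightly. This gives a rational $y\in Y_\theta$ with $\Phi(y)<U+1$ and $c\cdot y\le C(\theta)+c_{\max}$.

Treat the legs independently. Lay out the edges of a leg as consecutive half-open intervals of lengths $y_e$, and select those that meet a uniformly shifted copy of $\mathbb Z$. This gives an explicit distribution on $O(n)$ edge sets, which we call *patterns*. Edge $e$ is selected with probability $y_e$, and segment $I$ is missed with probability $u_I(y)$.

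Every pattern hits all required segments of its leg. The expected cost is $c\cdot y$. By independence and $ab\le(a^2+b^2)/2$, the expected lost profit is at most $\Phi(y)$. We remove the randomness in three steps, keeping the legs independent.

*Step 1.* When the other legs' distributions are fixed, both expectations are affine in the distribution of one leg. Minimize the expected cost over its patterns without increasing the expected lost profit. A basic solution uses at most two patterns. Do this for each leg in turn.

*Step 2.* If leg $i$ has two patterns, order them so that the first hits every initial segment that the second hits. This is possible by comparing their edges nearest to the center. Let $t_i$ be the probability of the first pattern.

The expected cost is $\sum_i\gamma_it_i$ plus a constant. The probability of missing an initial segment of leg $i$ is affine and nonincreasing in $t_i$. So the expected lost profit is a multilinear polynomial of degree at most two, with nonnegative quadratic coefficients.

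Suppose that at least three of the $t_i$ are fractional. If one of them has $\gamma_i=0$, move it to whichever of 0 and 1 loses less profit. Otherwise two of them, $t_i$ and $t_{i'}$, have cost coefficients of the same sign. Along the line on which $\gamma_it_i+\gamma_{i'}t_{i'}$ is constant, they move in opposite directions, so the expected lost profit is concave. We can thus make one of them integral without increasing either expectation. Repeat until at most two legs are random.

*Step 3.* Fix the remaining legs one at a time. As a function of the edges chosen on such a leg, the expected lost profit is a constant plus a nonnegative weight for each missed segment. If $y'$ is the vector of marginals on this leg, then $u_I(y')\le\Pr[I\text{ is missed}]$.

Apply Lemma 1 to $y'$. It gives an edge set that hits the required segments of the leg and does not increase the expected lost profit. Its cost is at most $(1+3^{1-k})\,c\cdot y'+kc_{\max}$.

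The final set costs at most $(1+3^{1-k})\,c\cdot y+2kc_{\max}$, which is within the stated bound. Its lost profit is an integer below $U+1$, so it is feasible. Finally, (3) applies. □

### 3.2 Averaging over the thresholds

Put
$$\tau=2\sqrt5-4,\qquad \nu=\tau^2/8.$$
Then $1/\tau=1+\frac{\sqrt5}2$, $\ \frac14<\tau<\frac12$, $\ \tau+\nu=\frac12$ and $\nu>\frac1{54}$. For a measurable set $W$ of reals, $|W|$ is its Lebesgue measure. Step functions have finitely many steps, each of positive length.

**Lemma 3.** *Let $\lambda\ge0$ be a step function on $[0,\tau]$ with integral 1. There are random sets $Z_\theta\subset[0,1)$, $\theta\in[0,\tau]$, each with one or two points, such that for all measurable $W\subseteq[0,1)$ and all $w\in[0,1]$:*

*(a) $\max Z_\theta\ge\theta$;*

*(b) $\int_0^\tau \mathbb E\,[\#(Z_\theta\cap W)]\,d\theta\le|W|/2$;*

*(c) $\int_0^\tau\lambda(\theta)\Pr[Z_\theta\cap W\ne\emptyset]\,d\theta\ge|W|/2$;*

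*(d) $\int_0^\tau\lambda(\theta)\Pr[\max Z_\theta<w]^2\,d\theta\le w$.*

*Proof.* Integrals without limits are over $[0,\tau]$. Define
$$f=\frac{(1-\tau\lambda)_+}{2},\qquad b=\frac{(\tau\lambda-1)_+}{2\lambda},$$
with $b=0$ where $\lambda=0$. Since $\int(\tau\lambda-1)=0$, we have $\Delta:=\int f=\int\lambda b$.

If $\Delta>0$, let $X$ be a random variable with density $f/\Delta$, and put $q=\frac1\Delta\int b$. As $b$ vanishes unless $\lambda>1/\tau$, we have $q\le\tau$. If $\Delta=0$, then $b=f=0$; put $q=0$ and omit all terms involving $X$. Define
$$a=\min\{\tfrac12-b-qf,\ \lambda^{-1/2}\},$$
where $0^{-1/2}=\infty$. At each point, at most one of $b$ and $qf$ is nonzero, and each is at most $\tau/2$. Hence
$$\tfrac12-b-qf\ge\tfrac{1-\tau}2\ge\tfrac\tau2,\qquad a\ge0,\qquad a+b\le\tfrac12.\tag{5}$$

Let $Z_\theta$ be

1. $\{\theta\}$, with probability $a(\theta)$;
2. $\{X,\max(X,\theta)\}$, with probability $b(\theta)$;
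3. a single uniform point of $(\tau,1)$, with the remaining probability.

Property (a) is immediate.

*Property (b).* As a measure in $W$, the left side has the following density at $w\in[0,\tau]$:
$$a(w)+b(w)\Pr[X<w]+qf(w)\le\tfrac12.$$
On $(\tau,1)$ it is uniform, with total mass $\int(1-a-b)$.

We have $b\le\nu\lambda$, because $(\tau\lambda-2)^2\ge0$. The arithmetic–geometric mean inequality gives $\lambda^{-1/2}+\nu\lambda\ge3(\nu/4)^{1/3}>\frac12$. Together these imply $a\ge\frac12-\nu\lambda-qf$, so
$$\int(1-a-b)\le\frac\tau2+\nu+q\Delta-\int b=\frac\tau2+\nu=\frac{1-\tau}2.$$
Thus the density on $(\tau,1)$ is also at most $\frac12$.

*Property (c).* Mark one point of $Z_\theta$: the point $X$ in the second case, and the only point otherwise. Draw $\theta$ with density $\lambda$. It suffices to show that the marked point has density at least $\frac12$ on $[0,1)$.

On $(\tau,1)$ this holds because the third case has probability at least $\frac12$. On $[0,\tau]$ the density is $\lambda a+f$. Where $\lambda\le1/\tau$, (5) gives $a\ge\min\{\tau/2,\sqrt\tau\}=\tau/2$, so
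$$\lambda a+f\ge\frac{\tau\lambda}2+\frac{1-\tau\lambda}2=\frac12.$$
Where $\lambda>1/\tau$, we have $\lambda a\ge\min\{\tau\lambda/2,\sqrt\lambda\}\ge\frac12$.

*Property (d).* First let $w\le\tau$, and put $\varphi=\Pr[X<w]$. The probability that $\max Z_\theta<w$ is 0 for $\theta\ge w$, and is $a(\theta)+b(\theta)\varphi$ for $\theta<w$. By (5), $(a+b\varphi)^2\le a^2+b\varphi$. So the left side of (d) is at most
$$\int_0^w\lambda a^2+\Delta\varphi=\int_0^w(\lambda a^2+f).$$
Where $f=0$, the integrand is at most 1 by the definition of $a$. Elsewhere $\lambda<1/\tau$, and the integrand is at most
$$\frac\lambda4+\frac{1-\tau\lambda}2\le\max\Big\{\frac12,\frac1{4\tau}\Big\}<1.$$
This proves (d) for $w\le\tau$.

For each $\theta<\tau$, the probability $\Pr[\max Z_\theta<w]$ is affine in $w$ on $[\tau,1]$. Hence the left side of (d) is convex there. The inequality holds at $w=\tau$ and at $w=1$, so it holds in between. □

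To turn points into edges, lay out each leg from the center along $(0,\infty)$. The edges occupy consecutive intervals of lengths $x_e$, open on the left and closed on the right. For $w\in[0,1)$, let $E(w)$ be the set of edges, on all legs, whose intervals contain a point
$$\frac{1-w+i}{2},\qquad i=0,1,2,\dots$$
Each positive real has exactly one representation $(w,i)$ of this form. Consequently:

- **(E1)** A segment $I$ is hit by $E(w)$ for a set of $w$ of measure $\min\{1,2x(I)\}$. It is hit for every $w$ if $x(I)\ge\frac12$.
- **(E2)** An initial segment $I$ is hit by $E(w)$ exactly when $w\ge1-2x(I)$.

**Lemma 4.** $\int_0^\tau C(\theta)\,d\theta\le c\cdot x$.

*Proof.* The set $Y_\theta$ changes at only finitely many rational values of $\theta$. By Slater's condition, there is a step function $\Lambda\ge0$ on $[0,\tau]$ such that
$$C(\theta)\le c\cdot y+\Lambda(\theta)\big(\Phi(y)-U-\tfrac12\big)\qquad\forall y\in Y_\theta.\tag{6}$$
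Write $\Lambda=\Lambda_0\lambda$, where $\Lambda_0\ge0$ is a constant and $\lambda\ge0$ is a step function with integral 1. Take the sets $Z_\theta$ from Lemma 3, and let
$$y^\theta_e=\Pr\Big[e\in\bigcup_{w\in Z_\theta}E(w)\Big].$$
By the union bound, $u_I(y^\theta)$ is at most the probability that this random edge set misses $I$. In particular, (a), (E1) and (E2) give $y^\theta\in Y_\theta$.

By (b) and (E1), $\int_0^\tau y^\theta_e\,d\theta\le x_e$ for every edge. For $j\in\mathscr P_1$, (c) and (E1) give
$$\int_0^\tau\lambda(\theta)\,u_{L_j}(y^\theta)\,d\theta\le1-x(L_j)=z_j.$$
For $j\in\mathscr P_2$, (d) and (E2) give
$$\int_0^\tau\lambda(\theta)\,\frac{u_{A_j}(y^\theta)^2+u_{B_j}(y^\theta)^2}2\,d\theta\le\frac{(1-2x(A_j))+(1-2x(B_j))}2=z_j.$$
Therefore $\int_0^\tau\lambda(\theta)\Phi(y^\theta)\,d\theta\le\sum_jp_jz_j\le U$. Substituting $y^\theta$ in (6) and integrating proves the lemma. □

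### 3.3 The algorithm for spiders and stars

The multipliers and the sets $Z_\theta$ are needed only in the analysis.

> **Algorithm 1: Threshold algorithm** (run after each preprocessing guess)
>
> 1. Compute an optimal solution $(x,z)$ of (1).
> 2. Let $\Theta$ consist of 0 and those numbers $z_j$ and $1-2x(I)$, for initial segments $I$, that lie in $[0,\frac12]$.
> 3. For each $\theta\in\Theta$, compute $M_\theta$ by Lemma 2.
> 4. Return the set $M_\theta$ of least value.

**Theorem 5.** *For every fixed $\varepsilon>0$, the $K$-PCMTS in spiders has a deterministic polynomial-time $(1+\frac{\sqrt5}2+\varepsilon)$-approximation algorithm.*

*Proof.* By Lemma 4,
$$\int_0^\tau\big(C(\theta)+\pi(S_\theta)\big)\,d\theta\le c\cdot x+\hat\pi(z)=LP.$$
Every value of the integrand is attained at a point of $\Theta$. So some $\theta\in\Theta$ has $C(\theta)+\pi(S_\theta)\le LP/\tau$. Lemma 2 now gives (2) with $\rho=1/\tau$. □

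**Corollary 6.** *For $K=0$, spiders admit a polynomial-time 2-approximation algorithm. This statement and Theorem 5 extend to trees with a fixed number of vertices of degree at least three.*

*Proof.* For $\theta\in[0,\frac12)$, the set $E(2\theta)$ hits all $\theta$-required segments. By (3) and (E1), $\int_0^{1/2}\mathrm{val}(E(2\theta))\,d\theta\le LP$. There are polynomially many such sets, and the best has value at most $2LP$.

Now suppose that there are $s\ge2$ branching vertices. They are joined by $s-1$ paths with no branching vertex in their interior. For each path, guess an edge of an optimal solution on it, or guess that there is none and contract the path. Buy and delete the guessed edges, and update the pairs and $K$. Each remaining component is a spider. Identifying their centers gives an equivalent instance on one spider. There are at most $n^{s-1}$ guesses. □

**Theorem 7.** *In stars, Algorithm 1 yields the factor $\frac{27}{13}+\varepsilon$.*

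*Proof.* Each leg is a single edge. Put $\sigma=\frac{13}{27}$ and $w_e=1-2x_e$. Define $y^\theta_e=1$ if $w_e\le\theta$, and $y_e^\theta=1-\sqrt{w_e}$ otherwise. Then $y^\theta\in Y_\theta$.

For $x_e<\frac12$, we have $u_{\{e\}}(y^\theta)\le\sqrt{1-2x_e}\le1-x_e$. Hence $\Phi(y^\theta)\le\sum_jp_jz_j\le U$, and so $C(\theta)\le c\cdot y^\theta$.

We check that $\int_0^\sigma y_e^\theta\,d\theta\le x_e=(1-w_e)/2$.

- If $w_e\le0$, the integral is $\sigma<\frac12\le x_e$.
- If $0<w_e\le\sigma$, it is $\sigma-w_e^{3/2}$. The bound follows from $\max_{w\ge0}(w/2-w^{3/2})=\frac1{54}=\frac12-\sigma$.
- If $w_e>\sigma$, it is $\sigma(1-\sqrt{w_e})\le(1-w_e)/2$.

Thus $\int_0^\sigma C(\theta)\,d\theta\le c\cdot x$, and the proof of Theorem 5 applies with $\sigma$ in place of $\tau$. □

### 3.4 Adjacent pairs

**Theorem 8.** *If every pair consists of two adjacent vertices and $\pi$ has total curvature at most $\kappa$, there is a deterministic polynomial-time $(\frac4{4-\kappa}+\varepsilon)$-approximation algorithm for every fixed $\varepsilon>0$.*

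*Proof.* Write $\pi_j=\pi(\{j\})$. The function $g(R)=\pi(R)-(1-\kappa)\sum_{j\in R}\pi_j$ is nondecreasing and submodular, with $g(\{j\})=\kappa\pi_j$. Hence $g(R)\le g(S_\theta)+\kappa\sum_{j\in R\setminus S_\theta}\pi_j$. Since $|L_j|\le1$, the affine function
$$F_\theta(y)=g(S_\theta)+c\cdot y+\sum_j\pi_j\big(1-\kappa\mathbf 1[\theta<z_j]\big)\big(1-y(L_j)\big)$$
is at least $\mathrm{val}(M)$ at the incidence vector of any $M$.

Minimize $F_\theta$ over $\{y\in[0,1]^E:\sum_jp_jy(L_j)\ge K\}$. An optimal vertex has at most one fractional coordinate. Rounding it up gives a feasible solution of value at most $\min F_\theta+c_{\max}$. We do this for each distinct set $S_\theta$ and return the best solution.

Put $\sigma=1-\kappa/4$. Let $y^\theta_e=x_e$ if $\theta<1-\kappa x_e$, and $y_e^\theta=1$ otherwise. This vector is feasible because $y^\theta\ge x$. The integral $\int_0^\sigma y_e^\theta\,d\theta$ equals either $\sigma x_e$ or
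$$\sigma-(1-x_e)(1-\kappa x_e)=x_e-\kappa(x_e-\tfrac12)^2,$$
so it is at most $x_e$.

For $\theta<1$, we have $1-y^\theta(L_j)=z_j\mathbf 1[\theta<1-\kappa+\kappa z_j]$. Since $z_j\le1-\kappa+\kappa z_j$, the term of pair $j$ integrates over $[0,1]$ to $(1-\kappa)\pi_jz_j$. All terms are nonnegative, so
$$\int_0^\sigma F_\theta(y^\theta)\,d\theta\le\hat g(z)+c\cdot x+(1-\kappa)\sum_j\pi_jz_j=LP.$$
This gives (2) with $\rho=1/\sigma$. □

## 4. Lower Bounds

A randomized $\rho$-approximation algorithm must return a feasible solution of value at most $\rho\cdot OPT$ with probability at least $\frac23$. Throughout, $\delta>0$ is a small rational constant, and $N$ is a large integer chosen so that $r$ and $K$ below are integers.

Our instances have profits 0 and 1. Whenever both occur, the pairs of profit 1 do not affect the penalty. If there are $m_0$ pairs of profit 0, we may replace each pair of profit 1 by $m_0+1$ copies, multiply $K$ by $m_0+1$, and give all pairs profit 1. This changes neither the feasible solutions nor their values. Thus all three lower bounds hold for unit profits.

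### 4.1 Hiding a solution

Let $M^\circ$ be a random edge set, and put $R^\circ=R_{M^\circ}$. Let $Q$ be a set of pairs, each lying in $R^\circ$ with probability at most $\zeta$. Suppose that $Q$ is partitioned into blocks of size at most $s$ whose intersections with $R^\circ$ are independent. For an integer $r\ge1$, define
$$h_Q(R)=\min\{|R\cap Q|,\,r\},$$
$$h_Q^\circ(R)=\min\Big\{|(R\cap Q)\setminus R^\circ|+\min\{|R\cap Q\cap R^\circ|,(\zeta+\delta)r\},\ r\Big\}.$$
Sums and truncations preserve the class of nondecreasing submodular functions, so both functions belong to it. Moreover,
$$h_Q^\circ(R^\circ)\le(\zeta+\delta)r.\tag{7}$$

**Lemma 9.** *Let $\pi$ be a nonnegative combination of $|R|$ and at most two functions $h_Q$ with common $r$ and $s$. Let $\pi^\circ$ be the corresponding combination with $h_Q^\circ$. Suppose that, with probability at least $\frac9{10}$, $M^\circ$ is feasible and has value at most $B$ under $\pi^\circ$. Consider a $\rho$-approximation algorithm for the instances with penalties $\pi^\circ$ that makes at most $\frac1{30}e^{2\delta^2r/s}-1$ queries. When run with $\pi$, it returns a feasible solution of value at most $\rho B$ with probability at least $\frac12$.*

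*Proof.* Fix $R$, and choose $R'\subseteq R\cap Q$ of size $h_Q(R)\le r$. The variable $|R'\cap R^\circ|$ has mean at most $\zeta r$. It is a sum of independent variables, one for each block, whose squared ranges sum to at most $sr$. By Hoeffding's inequality, it exceeds $(\zeta+\delta)r$ with probability at most $e^{-2\delta^2r/s}$. Outside this event,
$$h_Q(R)\ge h_Q^\circ(R)\ge h_Q^\circ(R')=|R'|=h_Q(R).$$

Fix the algorithm's coins and run it with $\pi$. Its queries and the set $R_M$ of its output do not depend on $M^\circ$. By the union bound, $\pi$ and $\pi^\circ$ agree on all these sets except with probability $\frac1{15}$. When they agree, the two runs have the same output and the same value. The claimed probability is therefore at least $\frac23-\frac1{10}-\frac1{15}=\frac12$. □

Let $\Gamma$ be the graph on $\{\pm1\}^\ell$ in which two vectors are adjacent if they agree in at most $\delta\ell$ coordinates. A *random half-cube* is obtained by fixing a uniformly random coordinate to a uniformly random sign.

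**Lemma 10.** *For a sufficiently large constant $\ell=\ell(\delta)$, every independent set of $\Gamma$ has at most $\delta2^\ell$ vertices. Each edge of $\Gamma$ has both ends outside a random half-cube with probability at most $\delta$.*

*Proof.* By Kleitman (1966), a subset of the cube of Hamming diameter at most $2t<\ell$ has at most $\sum_{i\le t}\binom\ell i$ points. For an independent set we may take $t=\lceil(1-\delta)\ell/2\rceil$, and the sum is then $o(2^\ell)$. For the second claim, the two ends must agree in the chosen coordinate. □

### 4.2 The hard instances

**Theorem 11.** *For every fixed $\rho<1+\frac{\sqrt5}2$, a randomized $\rho$-approximation algorithm for the $K$-PCMTS in spiders needs $2^{\Omega(n)}$ value queries. This holds even if every leg has two edges and all edges have the same cost.*

*Proof.* Fix a rational $\mu\in(\delta,\frac12)$. There are $N$ blocks, each with one leg for every vertex of $\Gamma$. A leg has a first edge, at the center, and a second edge. Every edge costs $1/(N2^\ell)$. The pairs are as follows.

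- The ends of each second edge form a pair of profit 1.
- For each block and each edge of $\Gamma$, the leaves of the two corresponding legs form a pair in $Q_0$, of profit 0.
- The middle vertices of the same two legs form a pair in $Q_1$, of profit 0.

Put
$$K=(\mu-\delta)N2^\ell,\qquad r=\delta N,\qquad \pi=\frac{2h_{Q_0}+\mu h_{Q_1}}{r}.$$
We claim that every feasible $M$ has $\mathrm{val}(M)\ge1+\mu-3\delta$.

*Case 1: $|R_M\cap Q_0|\ge r$.* The penalty is at least 2.

*Case 2: $|R_M\cap Q_0|<r$ and $|R_M\cap Q_1|\ge r$.* In at least $(1-\delta)N$ blocks, all pairs of $Q_0$ are disconnected. In such a block, the uncut legs form an independent set of $\Gamma$. Hence $c(M)\ge(1-\delta)^2\ge1-2\delta$. The penalty is at least $\mu$.

*Case 3: $|R_M\cap Q_1|<r$.* The same argument shows that the first edges in $M$ alone cost at least $1-2\delta$. By the profit constraint, the second edges in $M$ cost at least $\mu-\delta$.

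This proves the claim. Now construct $M^\circ$ independently in each block. Choose a random half-cube. With probability $2\mu$, cut the second edges of all its legs; otherwise cut their first edges.

The cost of $M^\circ$ is $\frac12$. Its expected profit is $\mu N2^\ell$, so it is feasible with probability tending to 1. We may take $\zeta=\delta$ for $Q_0$ and $\zeta=2\mu+\delta$ for $Q_1$. By (7), its value under $\pi^\circ$ is at most
$$\tfrac12+4\delta+\mu(2\mu+2\delta)\le\tfrac12+2\mu^2+5\delta.$$

The blocks have constant size, and $n=\Theta(N)$. By Lemma 9, $2^{\Omega(n)}$ queries are needed whenever
$$\rho<\frac{1+\mu-3\delta}{\frac12+2\mu^2+5\delta}.$$
As $\delta\to0$ and $\mu\to\frac{\sqrt5-2}2$, the right side tends to $\frac{\sqrt5/2}{5-2\sqrt5}=1+\frac{\sqrt5}2$. □

**Theorem 12.** *There is a constant $\eta>0$ such that, unless $NP=RP$, the $K$-PCMTS in stars has no randomized polynomial-time $(2+\eta)$-approximation algorithm in the value oracle model. This holds even if all pairs consist of leaves, which is the vertex cover case.*

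*Proof.* By the hardness of maximum cut (Håstad 2001), there are rationals $0<\alpha<\beta<\frac12$ for which the following two cases are $NP$-hard to distinguish for a multigraph $G$.

- *Yes:* some bipartition leaves at most an $\alpha$ fraction of the edges uncut.
- *No:* every bipartition leaves at least a $\beta$ fraction uncut.

Let $G$ have $m$ edges and no isolated vertex. Put $\gamma=(\beta-\alpha)/4$ and $\delta=\gamma^2/4$.

The star has a leaf $(i,v,\omega)$ for each block $i\le N$, each $v\in V(G)$ and each $\omega\in\{\pm1\}^\ell$. Its edge costs $\deg(v)/(2mN2^\ell)$, so the costs sum to 1. The pairs are as follows.

- For each edge $uv$ of $G$ and all $i,\omega$, the leaves $(i,u,\omega),(i,v,\omega)$ form a pair of profit 1.
- For each edge $\omega\omega'$ of $\Gamma$ and all $i,v$, the leaves $(i,v,\omega),(i,v,\omega')$ form a pair in $Q$, of profit 0.

Put
$$K=(1-\tfrac\alpha2-\gamma-\delta)\,mN2^\ell,\qquad r=\delta N,\qquad\pi=(\tfrac12-\gamma)\,h_Q/r.$$

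*No case.* Let $M$ be feasible. For fixed $(i,\omega)$, let $S$ be the set of $v$ for which the edge of $(i,v,\omega)$ lies in $M$. Let $f_0$ and $f_2$ be the fractions of edges of $G$ with no end and with both ends in $S$. Since $f_0+f_2\ge\beta$,
$$\sum_{v\in S}\frac{\deg(v)}{2m}=\frac{1+f_2-f_0}2\ge\frac{1+\beta}2-f_0.$$
By feasibility, the average of $f_0$ over $(i,\omega)$ is at most $\frac\alpha2+\gamma+\delta$. Hence $c(M)\ge\frac12+\gamma-\delta$.

If $|R_M\cap Q|\ge r$, it follows that $\mathrm{val}(M)\ge1-\delta$. Otherwise, all pairs of $Q$ are disconnected in at least $(1-\delta)N$ blocks. Applying Lemma 10 to each $v$ in each such block gives $c(M)\ge1-2\delta$. Thus $OPT\ge1-2\delta$.

*Yes case.* Let $\chi:V(G)\to\{\pm1\}$ be the promised bipartition. Construct $M^\circ$ independently in each block. With probability $\gamma$, cut nothing. Otherwise choose a random half-cube, and cut the edge of $(i,v,\omega)$ exactly when $\chi(v)\omega$ lies in it.

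A nonempty block costs $1/(2N)$. Exactly one of $\omega$ and $-\omega$ lies in the half-cube, so such a block loses at most an $\alpha/2$ fraction of its profit. A pair of $Q$ stays connected with probability at most $\zeta=\gamma+\delta$.

With probability tending to 1, the fraction of empty blocks is within $\delta$ of $\gamma$. Then $M^\circ$ is feasible, and by (7) its value under $\pi^\circ$ is at most
$$\frac{1-\gamma+\delta}2+(\tfrac12-\gamma)(\gamma+2\delta)\le\tfrac12-\gamma^2+2\delta=\tfrac12-2\delta.$$

Choose $\eta>0$ with $(2+\eta)(\frac12-2\delta)<1-2\delta$. The blocks of $Q$ have size $O(m)$. Taking $N=\Theta(m^2)$ makes the query bound in Lemma 9 exponential in $m$, while the instance has polynomial size.

Run the supposed algorithm with the explicit function $\pi$, and accept if it returns a feasible solution of value below $1-2\delta$. We never accept a No instance. By Lemma 9, we accept every sufficiently large Yes instance with probability at least $\frac12$. Hence $NP=RP$. □

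**Theorem 13.** *Let $\kappa\in(0,1]$ and $\rho<4/(4-\kappa)$ be fixed. A randomized $\rho$-approximation algorithm for adjacent pairs and total curvature at most $\kappa$ needs $2^{\Omega(n)}$ value queries.*

*Proof.* Decreasing $\kappa$ slightly if necessary, assume that it is rational. Take a star with $N$ edges of cost 1. The ends of each edge form a pair of profit 1, and each pair is a block. Put
$$r=(\tfrac12+\delta)N,\qquad K=N-r,\qquad\pi(R)=(1-\kappa)|R|+\kappa h_{\mathscr P}(R).$$
Every feasible $M$ has $|R_M|\le r$, and hence has value exactly $N$.

Let $M^\circ$ contain each edge independently with probability $\frac12$, so that $\zeta=\frac12$. With probability tending to 1, $|R^\circ|$ is within $\delta N$ of $N/2$. Then $M^\circ$ is feasible, and its value under $\pi^\circ$ is at most
$$N-\kappa|R^\circ|+\kappa(\tfrac12+\delta)r\le(1-\tfrac\kappa4+3\delta)N.$$
All marginal values of $\pi$ and $\pi^\circ$ lie in $[1-\kappa,1]$, so both have total curvature at most $\kappa$. Lemma 9, with $\delta$ small enough, completes the proof. □

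## 5. Final Remarks

With submodular penalties given by a value oracle, the profit constraint raises the approximation threshold. In spiders the threshold becomes $1+\frac{\sqrt5}2$, although 2 is achievable without the constraint. For adjacent pairs it rises from 1 to $4/(4-\kappa)$.

We have not determined the polynomial-time threshold in stars, which lies in $(2,\frac{27}{13}]$ unless $NP=RP$. Nor have we determined how the threshold in spiders depends on $\kappa$. Theorem 11 applies to general trees, but our matching algorithm requires a bounded number of branching vertices.
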